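\documentclass[twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Prob}{\boldsymbol{\mathsf{P}}}
\newcommand{\Exp}{\boldsymbol{\mathsf{E}}}
\newcommand{\Remp}{R_{\mathrm{emp}}}

\title{A Direct Proof of the PAC-Bayesian Bound\\
for Nearest-Neighbour Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Graepel and Herbrich's bound on the risk of
the nearest-neighbour classifier in terms of the number of redundant
training examples. A union bound over subsamples and one elementary
inequality replace the kernel space, the limit of vanishing bandwidth
and the induced prior. The bound is false as printed, and we show by
example that three corrections are needed: a normalising factor must
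be counted once rather than $m$ times, the training error of $1$-NN
must vanish, and large values of the bound must be excluded. We prove
the corrected $1$-NN bound in its whole non-trivial range, that is,
whenever its value is below $1/2$. For expected sparsity at least
$3/4$ and sample size $m\geq4$ the last restriction can be dropped.
For $K$-NN we obtain the original constants whenever the certified
risk is below $1/3$.
\end{abstract}

\section{Introduction}

The \emph{$K$-nearest-neighbour} ($K$-NN) classifier labels an object
by a vote among the $K$ training objects closest to it. Often many of
the $m$ training examples are \emph{redundant}: deleting them alters
no prediction. \citet{GH21} proposed to turn the number $r$ of such
examples into a performance guarantee. Fix an \emph{expected sparsity}
$S\in[0,1)$ and a confidence parameter $\delta\in(0,1]$, and define
$B$ by
\begin{equation}
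\begin{split}
mB={}&m\log\frac{2}{1-S}+r\log\frac{1-S}{1+S}\\
&+\log(1-S^{m})+\log\frac{1}{\delta}.
\end{split}\label{eq:B}
\end{equation}
Up to a slip described below, their Theorems 4 and 5 assert that with
probability at least $1-\delta$ the risk $R$ and the empirical risk
$\Remp$ satisfy
\begin{align}
R&\leq B &&\text{for $1$-NN},\label{eq:claim1}\\
R&\leq\Remp+\sqrt{B/2} &&\text{for $K$-NN}.\label{eq:claimK}
\end{align}
Their argument writes $K$-NN as a limit of kernel classifiers,
transfers a prior from expansion coefficients to weight vectors,
counts equivalent hypotheses, and applies the theorems of
\citet{McA98}.

These assertions cannot be proved at their printed strength, because
they are false. There are three separate reasons. First, the printed
theorems contain $m\log(1-S^{m})$ where the prior mass computed in
that paper gives $\log(1-S^{m})$, as in (\ref{eq:B}). This can make
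the bound negative. Second, (\ref{eq:claim1}) needs $\Remp=0$, which
the original argument takes for granted. Third, even with these two
repairs both inequalities can fail when their right-hand sides are
large. We therefore prove (\ref{eq:claim1}) with $\min\{R,1/2\}$ in
place of $R$. This retains every value that Graepel and Herbrich call
\emph{non-trivial}, and for $S\geq3/4$ and $m\geq4$ we remove the
minimum. We prove (\ref{eq:claimK}) with $\min\{R,1/3\}$ in place of
$R$, which leaves part of its non-trivial range open.

Our probabilistic tool is the \emph{sample compression} argument of
\citet{LW86}: a classifier built from $d$ examples can be tested on
the other $m-d$. The closest earlier work is that of
\citet{GHS00,GHS05}, who combined this argument with prior knowledge
about sparsity and named $K$-NN as an application. Priors over
subsamples are also used by \citet{LM07}, and compression for nearest
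neighbours was developed further by \citet{GKN14}. The standard
compression bounds have $m-d$ in the denominator, whereas
(\ref{eq:claim1}) and (\ref{eq:claimK}) have $m$. We know of no
earlier valid proof of the latter form. What we add is the observation
that $B\leq1/2$ forces $d/m\leq B/2$. The examples lost for testing
are then so few that the slack in the usual binomial tail estimates
pays for them.

In Section \ref{sec:setting} we describe redundancy in terms of
subsamples. In Section \ref{sec:prior} we put a prior on subsamples
and prove the inequality $d/m\leq B/2$. The bound for $1$-NN follows
in Section \ref{sec:1nn} and that for $K$-NN in Section \ref{sec:knn}.
Section \ref{sec:limits} contains the counterexamples, on which the
proofs do not depend.

Logarithms are natural, $\Prob$ and $\Exp$ stand for probability and
expectation, and all events considered are assumed measurable.

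\section{The $K$-NN classifier and its subsamples\label{sec:setting}}

Let $Z=((o_{1},y_{1}),\ldots,(o_{m},y_{m}))$ be an iid sample of
objects from a metric space with labels in $\{-1,+1\}$. The risk
$R(h)$ of a classifier $h$ is its probability of error on a fresh
example, and $\Remp(h)$ is the fraction of $Z$ that it misclassifies.

Fix an odd $K\leq m$. For a non-empty set $T\subseteq\{1,\ldots,m\}$
let $g_{T}$ be the $K$-NN classifier built from the examples with
indices in $T$. Distance ties go to the lower index. If $|T|<K$ all
examples vote, and a tied vote returns $0$, which counts as an error.
We write $g$ for the classifier built from all of $Z$. The
\emph{redundancy} is
\[
r=m-\min\{|T|:g_{T}=g\}.
\]

Let $X_{T}$ be the number of errors of $g_{T}$ on the examples
outside $T$. We need only two facts about it.
\begin{itemize}
\item For fixed $T$, conditionally on the examples in $T$, the
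variable $X_{T}$ is binomial with parameters $m-|T|$ and $R(g_{T})$.
\item For every sample there is a $T$ with
\begin{equation}
|T|=m-r,\quad g_{T}=g,\quad X_{T}\leq m\Remp(g).\label{eq:witness}
\end{equation}
\end{itemize}

\section{A sparse prior over subsamples\label{sec:prior}}

Index sets do not depend on the data, so we may weight them directly.
Put $u=(1-S)/(1+S)\in(0,1]$ and give each set of size $d\geq1$ the
weight
\[
w(d)=\frac{u^{d}}{(1+u)^{m}-(1-u)^{m}}.
\]
The numerators sum to $(1+u)^{m}-1$ over the non-empty sets, so the
total weight is at most one. Define $B_{d}\geq0$ by
\[
e^{-mB_{d}}=\delta\,w(d).
\]
Substituting $1+u=2/(1+S)$ and $1-u=2S/(1+S)$ shows that $B_{m-r}$ is
exactly the quantity $B$ of (\ref{eq:B}). By the union bound, if
events $F_{T}$ satisfy
\begin{equation}
\Prob[F_{T}]\leq e^{-mB_{|T|}}\quad\text{for all }T\neq\emptyset,
\label{eq:goal}
\end{equation}
then with probability at least $1-\delta$ none of them occurs. To
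verify (\ref{eq:goal}) we use the following inequality.

\begin{lem}\label{lem:key}
Let $1\leq d\leq m$. If $B_{d}\leq1/2$ then $d/m\leq B_{d}/2$. For
$S\geq3/4$ and $m\geq4$ the same conclusion holds whenever
$B_{d}\leq1$.
\end{lem}

\begin{proof}
For $m\leq3$ we have $e^{mB_{d}}\geq1/w(d)\geq2m>e^{m/2}$, so there is
nothing to prove. Let $m\geq4$ and $k=\min\{d,m/4\}\geq1$. Since
$m\geq4k$, and $a^{k}-b^{k}\geq(a-b)^{k}$ for $a\geq b\geq0$,
\begin{align*}
(1+u)^{m}-(1-u)^{m}&\geq(1+u)^{4k}-(1-u)^{4k}\\
&\geq(8u+8u^{3})^{k}.
\end{align*}
Hence
\begin{equation}
e^{mB_{d}}\geq8^{k}(1/u)^{d-k}>e^{2k}.\label{eq:key}
\end{equation}
If $B_{d}\leq1/2$ this forces $k<m/4$. Thus $k=d$ and $mB_{d}>2d$.

For $S\geq3/4$ we have $1/u\geq7$. As $56>e^{4}$, the middle term of
(\ref{eq:key}) is at least $56^{d/2}>e^{2d}$ if $d\leq m/2$. If
$d>m/2$ it is at least $56^{m/4}>e^{m}$, which $B_{d}\leq1$ excludes.
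\end{proof}

\section{The bound for 1-NN\label{sec:1nn}}

Let $c=1/2$, or let $c=1$ if $S\geq3/4$ and $m\geq4$. Fix $T$ of size
$d$, write $b=B_{d}$, and consider the event
\[
F_{T}=\bigl\{X_{T}=0\text{ and }\min\{R(g_{T}),c\}>b\bigr\}.
\]
It is empty unless $b<c$, in which case Lemma \ref{lem:key} gives
$m-d\geq m(1-b/2)$. The factor $1-b/2$ is cancelled by
\[
\log\frac{1}{1-b}=\sum_{j\geq1}\frac{b^{j}}{j}
\geq\sum_{j\geq1}\frac{b^{j}}{2^{j-1}}=\frac{b}{1-b/2}.
\]
Indeed, conditioning on the examples in $T$ we obtain
\[
\Prob[F_{T}]\leq(1-b)^{m-d}\leq(1-b)^{m(1-b/2)}\leq e^{-mb}.
\]
This is (\ref{eq:goal}), so with probability at least $1-\delta$ no
$F_{T}$ occurs. Applying this to the set $T$ of (\ref{eq:witness})
proves the main result.

\begin{thm}\label{thm:1nn}
Fix any distribution of labelled objects, $S\in[0,1)$ and
$\delta\in(0,1]$. With probability at least $1-\delta$, if the $1$-NN
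classifier $g$ has $\Remp(g)=0$ then
\[
\min\{R(g),\tfrac{1}{2}\}\leq B,
\]
where $B$ is given by (\ref{eq:B}) with the observed redundancy $r$.
If $S\geq3/4$ and $m\geq4$, the conclusion can be strengthened to
$R(g)\leq B$.
\end{thm}

The condition $\Remp(g)=0$ fails only if one object occurs in $Z$ with
both labels. It therefore holds almost surely if the label is a
function of the object, or if objects almost surely do not repeat.
The choice $S=1/3$ gives $w(m-r)=2^{r}/(3^{m}-1)$, and hence the
non-trivial range of Theorem 3 of \citet{GH21}. The choices $S=0.9$
and $S=0.99$ favoured there need no minimum. For example, $m=100$,
$\delta=0.05$, $S=0.9$ and $r=95$ give $R(g)\leq0.23$.

Note that the printed expression is $B$ with $\delta$ replaced by
$\delta'=\delta(1-S^{m})^{1-m}$. Our theorems thus hold for it, too,
with confidence $1-\delta'$. For $m=100$ and $S\leq0.9$ we have
$\delta'<1.003\,\delta$.

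\section{The bound for general $K$\label{sec:knn}}

For $K>1$ training errors must be allowed for. We use the following
form of Theorem 1 of \citet{Hoe63}. If $X$ is binomial with parameters
$n\geq1$ and $\rho$, and $v>0$ satisfies $t(1-t)\leq v$ for all
$t\in[0,\rho]$, then for $a\geq0$
\begin{equation}
\Prob[X\leq n\rho-a]\leq\exp\left(-\frac{a^{2}}{2nv}\right).
\label{eq:hoeffding}
\end{equation}
For completeness, at any $\lambda\geq0$ the second derivative of
$\log\Exp\,e^{\lambda(n\rho-X)}$ is $nt(1-t)$ for some
$t\in[0,\rho]$. The function is therefore at most $nv\lambda^{2}/2$,
and Markov's inequality with $\lambda=a/(nv)$ gives
(\ref{eq:hoeffding}).

Fix $T$ of size $d$ and condition on the examples in $T$. Put
\[
x=\frac{d}{m},\quad\Delta=\sqrt{B_{d}/2},\quad
\rho=\min\{R(g_{T}),\tfrac{1}{3}\},
\]
and let $F_{T}=\{X_{T}<m(\rho-\Delta)\}$. This event is empty unless
$\Delta<1/3$. In that case $B_{d}<1/2$, and Lemma \ref{lem:key} gives
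$x\leq\Delta^{2}$. The variable $X_{T}$ stochastically dominates a
binomial variable with parameters $m-d$ and $\rho$, and
\[
m(\rho-\Delta)\leq(m-d)\rho-m(\Delta-x/3).
\]
Applying (\ref{eq:hoeffding}) with $v=2/9$ and $a=m(\Delta-x/3)\geq0$
yields
\[
\Prob[F_{T}]\leq\exp\left(-\frac{m(3\Delta-x)^{2}}{4(1-x)}\right)
\leq e^{-2m\Delta^{2}},
\]
where the last step holds because
\begin{multline*}
(3\Delta-x)^{2}-8\Delta^{2}(1-x)\\
=(\Delta-3x)^{2}+8x(\Delta^{2}-x)\geq0.
\end{multline*}
Since $2\Delta^{2}=B_{d}$, this is (\ref{eq:goal}). Together with
(\ref{eq:witness}) it proves the following.

\begin{thm}\label{thm:knn}
Fix any distribution of labelled objects, an odd $K\leq m$,
$S\in[0,1)$ and $\delta\in(0,1]$. With probability at least $1-\delta$
the $K$-NN classifier $g$ satisfies
\[
\min\{R(g),\tfrac{1}{3}\}\leq\Remp(g)+\sqrt{B/2},
\]
where $B$ is given by (\ref{eq:B}) with the observed redundancy $r$.
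\end{thm}

For larger risks one can fall back on the standard compression
argument. By (\ref{eq:hoeffding}) with $v=1/4$, the events
$\{X_{T}<(m-d)R(g_{T})-m\Delta\}$ also satisfy (\ref{eq:goal}), the
event for $d=m$ being empty. Hence, with probability at least
$1-\delta$,
\[
\frac{r}{m}R(g)\leq\Remp(g)+\sqrt{B/2},
\]
which differs from (\ref{eq:claimK}) only by the factor $r/m$.

\section{Why the corrections are needed\label{sec:limits}}

\paragraph{The normalising factor.}
Let all labels be $+1$, and take $K=1$, $m=100$, $S=0.99$ and
$\delta=0.05$. Then $r=99$ and $R(g)=0$. The printed bound, with
$m\log(1-S^{m})$, is approximately $-0.37$ and fails with probability
one. The corrected value is $B\approx0.083$.

\paragraph{The training error.}
Keep these parameters, but let there be a single object whose label is
a fair coin. Then $g$ predicts $y_{1}$ and again $r=99$. Now
$R(g)=1/2>B$, so the condition $\Remp(g)=0$ cannot be dropped from
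Theorem \ref{thm:1nn}.

\paragraph{Large values of the bound.}
We use an \emph{anti-learning} configuration of the kind studied by
\citet{KC05}. Let $n\geq2$, and let $\mathbf{s}\in\{-1,+1\}^{2n}$ have
$n$ entries of each sign. With $\mathbf{e}_{j}$ the unit vectors of
$\mathbb{R}^{2n}$, draw objects uniformly from the points
\[
\mathbf{x}_{j}=\mathbf{e}_{j}-\frac{s_{j}}{2n}\,\mathbf{s},
\qquad j=1,\ldots,2n,
\]
and give $\mathbf{x}_{j}$ the label $s_{j}$. Distinct points have
squared Euclidean distance $2$ if their labels agree and $2-2/n$
otherwise. Once both labels occur in the sample, $1$-NN therefore
misclassifies every point it has not seen. With probability
$1-2^{1-m}$,
\[
\Remp(g)=0\quad\text{and}\quad R(g)\geq1-\frac{m}{2n}.
\]
On the other hand, whatever the value of $r$,
\begin{equation}
B\leq\log\frac{2}{1-S}+\frac{1}{m}\log\frac{1}{\delta}.
\label{eq:upper}
\end{equation}
For $m=100$, $n=5000$, $S=0$ and $\delta=0.05$ the risk is at least
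$0.99$, while $B<0.73$ and $\sqrt{B/2}<0.61$. This contradicts both
(\ref{eq:claim1}) and (\ref{eq:claimK}). Taking $n=m^{3}$ and
$m\rightarrow\infty$ refutes (\ref{eq:claim1}) for every
$S<1-2/e\approx0.26$.

The example extends to every fixed odd $K$. Keep $n=m^{3}$ and move
probability $1/m$ to the origin, labelled by a fair coin. The numbers
of times the origin is drawn with each label converge to independent
Poisson variables of mean $1/2$. So, with probability bounded away
from zero as $m\rightarrow\infty$, each number equals $(K-1)/2$, no
$\mathbf{x}_{j}$ is drawn twice, and both labels occur among the
$\mathbf{x}_{j}$ drawn. The origin is closer to $\mathbf{x}_{j}$ than
any other $\mathbf{x}_{i}$ is, and its $K-1$ votes cancel. The
remaining vote is cast as before, so $\Remp(g)\rightarrow0$ and
$R(g)\rightarrow1$. By (\ref{eq:upper}), inequality (\ref{eq:claimK})
fails for small fixed $\delta$ and every $S<1-2/e^{2}\approx0.73$.

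The gap in the original derivation lies in the change of prior. The
prior on weight vectors is an average over all samples. The mass it
gives to the learned classifier need not be as large as the mass
computed from the one sample observed.

\section{Conclusions and Future Work}

We derived the redundancy bounds for nearest-neighbour classification
from a union bound over subsamples and the inequality $d/m\leq B/2$.
The proofs use no property of the metric. They apply to every
classifier that can be rebuilt from a non-empty subsample by a fixed
rule. Moreover, $B_{d}$ is non-decreasing in $d$, so any lower bound
on $r$ may be used in its place.

We have not determined the exact range of validity. The largest
constant that can replace $1/2$ in Theorem \ref{thm:1nn} for all $S$
lies between $1/2$ and $\log2\approx0.69$. For Theorem \ref{thm:knn}
it lies between $1/3$ and $\sqrt{(\log2)/2}\approx0.59$. We also leave
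open whether the minimum can be omitted from Theorem \ref{thm:1nn} for
$1-2/e\leq S<3/4$, and from Theorem \ref{thm:knn} for
$S\geq1-2/e^{2}$.

\end{document}
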